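\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sign}{\operatorname{sign}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Existence of the Hyperdimensional Transform:\\ Condensation and Critical Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hyperdimensional transform represents functions by high-dimensional random vectors. It is defined only if the underlying stochastic process has a normalization function, and the existence of this function was left open when the transform was introduced. We show that existence is governed by the sign of the correlations, the dimension of the universe, and the alphabet of the encoding. Without negative correlations, a unique normalization function exists on every finite measure space, barring trivial degeneracy. With negative correlations, part of the normalizing measure can condense on a null set, and we determine the dimensions in which this happens. For regular densities on compact homogeneous spaces, every continuous stationary kernel with positive mean can be normalized up to dimension two. If the process is bipolar and its kernel is Lipschitz, it can be normalized up to dimension three. Both bounds are sharp. In higher dimensions, normalization can fail for the sinc encoding and for random projections. The existence proofs combine an exact stability identity with the geometry of the surfaces on which a bipolar function switches sign. As an application, we bound the error of the inverse transform for non-uniform measures, with constants that do not depend on the dimension.
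\end{abstract}

\noindent\textbf{Keywords:} Integral transforms, hyperdimensional computing, bipolar encodings, doubly stochastic kernels, sets of finite perimeter

\section{Introduction}

\subsection{The hyperdimensional transform}
Hyperdimensional computing encodes objects as long random vectors and compares them by inner products~\cite{kanerva}. The vectors are often \emph{bipolar}, i.e., their entries are $\pm1$. Dewulf, Stock and De Baets~\cite{dsb} built an integral transform on this idea. Given a stochastic process $\Phi$ on a measure space $(X,\mathcal A,\mu)$, they collect $D$ independent sample functions in a map $\varphi:X\to\R^D$ and divide it by a positive function $n$. A function $f$ is transformed and recovered by
\[
F=\int_X f(x)\frac{\varphi(x)}{n(x)}\dd\mu(x)\,,\qquad f(x)\approx\frac1D\sum_{i=1}^D F_i\frac{\varphi_i(x)}{n(x)}\,.
\]
Write $k(x,x')=\E[\Phi(x)\Phi(x')]$ for the kernel of the process. The expected value of the recovered function is
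\begin{equation}\label{eq:back}
\tilde f(x)=\int_X f(x')\frac{k(x,x')}{n(x)n(x')}\dd\mu(x')\,.
\end{equation}
The function $n$ is required to solve
\begin{equation}\label{eq:norm}
\int_X\frac{k(x,x')}{n(x)n(x')}\dd\mu(x')=1\,.
\end{equation}
Because of this equation, the transform reproduces constants and preserves integrals. The approximation theorems in~\cite{dsb} and the density estimates in~\cite{dbs} depend on it.

\subsection{The normalization problem}
Whether Eq.~\eqref{eq:norm} has a solution for a general process and measure space is left open in~\cite[Remark~2]{dsb}. The classical theory of this equation concerns matrices and non-negative kernels (see Section~\ref{sec:connections}). Many kernels in hyperdimensional computing change sign. Examples are the sinc kernel of fractional power encoding~\cite{frady}, the kernel of random projections~\cite{charikar}, and the sampled kernel $\frac1D\sum_i\varphi_i(x)\varphi_i(x')$ that is normalized in practice~\cite{dbs}.

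For such kernels there is an evident obstruction: some linear combination of the functions $k(\cdot,x')$ has to be positive. On a finite universe there is no other obstruction. On a continuous universe there is a second one, which depends on the dimension $d$ of $X$ (not to be confused with $D$). Our main result states that, once the evident obstruction is excluded, a solution is guaranteed for all regular densities in exactly the following dimensions:
\begin{itemize}
\item[(i)] $d=1$, for processes with a Lipschitz kernel;
\item[(ii)] $d\le2$, for stationary processes with a continuous kernel;
\item[(iii)] $d\le3$, for stationary \emph{bipolar} processes with a Lipschitz kernel.
\end{itemize}
Restricting the alphabet to two symbols, or to any finite number, thus gains exactly one dimension.

\subsection{Further outline}
In Section~\ref{sec:relaxed}, we relax Eq.~\eqref{eq:norm} by allowing a defect. The relaxed problem has a unique solution, which obeys an exact stability identity. On a compact universe, the defect comes from a measure on the zero set of $n$, called a condensate. Section~\ref{sec:nonneg} settles the case without negative correlations on arbitrary finite measure spaces.

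Sections~\ref{sec:existence} and~\ref{sec:failure} contain the main result (Theorems~\ref{th:main} and~\ref{th:sharp}). We show that a condensate of a stationary process lives on a set of zero $(d-2)$-dimensional measure, whereas a finite alphabet prevents it from living on a set of zero length. We then give explicit counterexamples above the critical dimensions and treat two standard encodings.

In Section~\ref{sec:application}, as an application, we estimate $\tilde f-f$ for non-uniform measures. Section~\ref{sec:connections} compares our results with earlier work.

\section{Relaxed normalization}\label{sec:relaxed}
In this section, we reduce the existence problem to the vanishing of a single vector.

The following assumptions hold in the whole paper: $(X,\mathcal A,\mu)$ is a measure space with $0<\mu(X)<\infty$, and $\Phi$ is a bounded real process that is jointly measurable in $x$ and the random outcome. Let $\mathcal L$ be the closed linear span of the random variables $\Phi(x)$ for the inner product $\inner VW=\E[VW]$. By joint measurability, $\mathcal L$ is separable and $x\mapsto\Phi(x)\in\mathcal L$ is strongly measurable. Integrals with values in $\mathcal L$ are Bochner integrals, and they agree almost surely with the integrals of the sample functions. For $W\in\mathcal L$ and a finite measure $\nu$, we write
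\[
h_W(x)=\inner W{\Phi(x)}\,,\qquad K\nu(x)=\int_Xk(x,x')\dd\nu(x')\,,\qquad B=\sup_{x\in X}\sqrt{k(x,x)}\,.
\]
Thus $|h_W|\le B\|W\|$, and $h_W=K\nu$ for $W=\int\Phi\dd\nu$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

\begin{definition}\label{def:norm}
A measurable function $n$ is a \emph{normalization function} if, for almost all $x$, we have $0<n(x)<\infty$ and Eq.~\eqref{eq:norm} holds with an absolutely convergent integral. It is \emph{proper} if $1/n$ is integrable.
\end{definition}

\begin{remark}
In~\cite{dsb}, Eq.~\eqref{eq:norm} is imposed at every point. The two notions agree after a null set is removed from $X$, which does not affect the transform. We point out when no removal is needed, and all our counterexamples exclude even the weaker notion. For a bipolar process, properness is the integrability of $\varphi/n$ that is required in~\cite{dsb}.
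\end{remark}

\begin{definition}\label{def:relaxed}
Let $\mathcal C=\{W\in\mathcal L\mid h_W\ge0\text{ a.e.}\}$.
\begin{itemize}
\item[(i)] The process is \emph{one-sided} if $h_{W_0}\ge1$ a.e.\ for some $W_0\in\mathcal L$.
\item[(ii)] A pair $(Y,R)\in\mathcal L^2$ is a \emph{relaxed normalization} if $n=h_Y$ is positive a.e., $1/n$ is integrable, and
\begin{equation}\label{eq:relaxed}
Y=\int_X\frac{\Phi}{n}\dd\mu+R\,,\qquad\inner RY=0\,,\qquad\inner RW\ge0\ \text{ for all }W\in\mathcal C\,.
\end{equation}
We call $R$ the \emph{defect}.
\end{itemize}
\end{definition}

One-sidedness excludes the evident obstruction mentioned in the introduction. It holds whenever some normalization function $n$ is bounded away from zero, with $W_0$ a multiple of $\int\Phi/n\dd\mu$.

\begin{theorem}\label{th:identity}
Let $\mu'=r\mu$, with $r$ positive and integrable. If $(Y,R)$ and $(Y',R')$ are relaxed normalizations for $\mu$ and $\mu'$, and $n=h_Y$, $n'=h_{Y'}$, then
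\begin{equation}\label{eq:identity}
\|Y-Y'\|^2+\inner R{Y'}+\inner{R'}Y+\int_X\left(\sqrt{\frac{n'}n}-\sqrt{\frac{rn}{n'}}\right)^2\dd\mu=\int_X(1-\sqrt r)^2\dd\mu\,.
\end{equation}
All four terms on the left-hand side are non-negative.
\end{theorem}

\begin{proof}
Both measures define the same cone $\mathcal C$, and it contains $Y$ and $Y'$. This gives the signs. Taking inner products in Eq.~\eqref{eq:relaxed}, we find $\|Y\|^2=\mu(X)$, $\|Y'\|^2=\int r\dd\mu$, and
\[
\inner Y{Y'}=\int_X\frac{n'}n\dd\mu+\inner R{Y'}=\int_X\frac{rn}{n'}\dd\mu+\inner{R'}Y\,.
\]
Expanding $\|Y-Y'\|^2$ and using each of these two expressions once yields
\[
\|Y-Y'\|^2+\inner R{Y'}+\inner{R'}Y+\int_X\left(\frac{n'}n+\frac{rn}{n'}\right)\dd\mu=\int_X(1+r)\dd\mu\,.
\]
It remains to subtract $2\int\sqrt r\dd\mu$ from both sides.
\end{proof}

The right-hand side of Eq.~\eqref{eq:identity} is the squared Hellinger distance between $\mu$ and $\mu'$. It does not involve the process, which will allow us to treat kernels without any smoothness.

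\begin{theorem}\label{th:relaxed}
A one-sided process has exactly one relaxed normalization $(Y,R)$. It has a proper normalization function if and only if $R=0$, and this function then equals $h_Y$ a.e. The defect vanishes whenever $h_Y\ge c>0$ a.e.
\end{theorem}

\begin{proof}
Uniqueness is Theorem~\ref{th:identity} with $r=1$. For existence, we minimize
\begin{equation}\label{eq:J}
J(W)=\tfrac12\|W\|^2-\int_X\log h_W\dd\mu
\end{equation}
over the closed convex cone $\mathcal C$. This functional is finite at $W_0$, and it is bounded below because $h_W\le B\|W\|$. By concavity of the logarithm,
\[
J\left(\tfrac{V+W}2\right)\le\tfrac12J(V)+\tfrac12J(W)-\tfrac18\|V-W\|^2\,,
\]
so a minimizing sequence converges to some $Y\in\mathcal C$. By Fatou's lemma, $Y$ is a minimizer. In particular, $n=h_Y>0$ a.e. Since $t\mapsto J(tY)$ is minimal at $t=1$, we have $\|Y\|^2=\mu(X)$.

For $W\in\mathcal C$ and $t>0$, the inequality $J(Y+tW)\ge J(Y)$ reads
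\[
\int_X\frac1t\log\left(1+t\frac{h_W}n\right)\dd\mu\le\inner YW+\frac t2\|W\|^2\,.
\]
Letting $t\to0$, Fatou's lemma gives $\int h_W/n\dd\mu\le\inner YW$. The choice $W=W_0$ shows that $1/n$ is integrable. Hence $R=Y-\int\Phi/n\dd\mu$ is well defined. It satisfies $\inner RW\ge0$ on $\mathcal C$ and $\inner RY=\|Y\|^2-\mu(X)=0$.

If $R=0$, then the inner product of $Y$ with $\Phi(x)$ gives $n=K(\mu/n)$, which is Eq.~\eqref{eq:norm} wherever $n>0$. Conversely, if $m$ is a proper normalization function, then $V=\int\Phi/m\dd\mu$ satisfies $h_V=m$ a.e., so $(V,0)$ is the relaxed normalization. Finally, if $n\ge c$ a.e., then $Y-tR\in\mathcal C$ for small $t>0$, and $0\le\inner R{Y-tR}=-t\|R\|^2$.
\end{proof}

As a consequence, a sufficiently accurate approximate solution certifies that an exact one exists.

\begin{corollary}\label{cor:certificate}
Let $v$ be positive and integrable, and suppose that $m=K(v\mu)\ge m_0>0$ a.e. Put $\eta=\|1-\sqrt{vm}\|_{L^2(\mu)}$. Then the process is one-sided and $\|Y-\int v\Phi\dd\mu\|\le\eta$. If $B\eta<m_0$, then $n=h_Y$ is a normalization function and $|n-m|\le B\eta$.
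\end{corollary}

\begin{proof}
Let $Y'=\int v\Phi\dd\mu$, so that $h_{Y'}=m$. We can take $W_0=Y'/m_0$. The pair $(Y',0)$ is a relaxed normalization for $(vm)\mu$, so Theorem~\ref{th:identity} gives $\|Y-Y'\|\le\eta$. Hence $|n-m|\le B\eta$, and the last claim of Theorem~\ref{th:relaxed} applies.
\end{proof}

On a compact universe, the defect has a concrete meaning.

\begin{proposition}\label{prop:condensate}
Let $X$ be a compact metric space, $\mu$ a Borel measure of full support, $k$ continuous and $\Phi$ one-sided.
\begin{itemize}
\item[(i)] Every normalization function is proper.
\item[(ii)] There are a continuous function $n\ge0$, with $1/n$ integrable, and a finite measure $\sigma\ge0$ such that
\begin{equation}\label{eq:condensate}
n=K\nu\,,\qquad\nu=\frac\mu n+\sigma\,,\qquad\int_Xn\dd\sigma=0\,.
\end{equation}
\item[(iii)] For any such pair, $(\int\Phi\dd\nu,\int\Phi\dd\sigma)$ is the relaxed normalization, and a normalization function exists if and only if $\sigma=0$.
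\end{itemize}
\end{proposition}

\begin{proof}
Every $h_W$ is continuous. Therefore $h_W\ge0$ everywhere for $W\in\mathcal C$, and $h_{W_0}\ge1$ everywhere. In particular, $k(x,x)>0$ for all $x$.

(i) The points $x$ at which Eq.~\eqref{eq:norm} converges absolutely are dense. Given $x_0$, choose such a point with $k(x,x_0)>0$. Then $k(x,\cdot)\ge c$ near $x_0$, so $1/n$ is integrable near $x_0$. Compactness gives the claim.

(ii) Let $(Y,R)$ be the relaxed normalization and $n=h_Y$. The convex cone $\{\int\Phi\dd\sigma\mid\sigma\ge0\}$ is closed. Indeed, along a convergent sequence the masses $\sigma(X)\le\inner{W_0}{\int\Phi\dd\sigma}$ are bounded, and a weak limit point of the measures represents the limit. If $R$ were outside this cone, the separation theorem would give $W$ with $h_W\ge0$ and $\inner RW<0$, contrary to Eq.~\eqref{eq:relaxed}. Thus $R=\int\Phi\dd\sigma$, and Eq.~\eqref{eq:condensate} follows from Eq.~\eqref{eq:relaxed}.

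(iii) Conversely, Eq.~\eqref{eq:condensate} implies Eq.~\eqref{eq:relaxed} for the stated pair. Since $\inner{W_0}{\int\Phi\dd\sigma}\ge\sigma(X)$, the defect vanishes only for $\sigma=0$. Now apply (i) and Theorem~\ref{th:relaxed}.
\end{proof}

We call $\sigma$ a \emph{condensate}. It is carried by the closed $\mu$-null set $\{n=0\}$.

\section{Encodings without negative correlations}\label{sec:nonneg}
In this section, we assume that $k\ge0$. This includes all encodings with a length scale in the sense of~\cite{dsb}. We need neither a topology on $X$ nor one-sidedness. We begin with a counterpart of Theorem~\ref{th:identity} for the normalized kernel.

\begin{proposition}\label{prop:affinity}
Let $\lambda$ be a $\sigma$-finite measure. For $i=1,2$, let $u_i\ge0$ be such that $\rho_i=u_iK(u_i\lambda)$ is a probability density w.r.t.\ $\lambda$, and put $p_i(x,x')=u_i(x)k(x,x')u_i(x')$. Then
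\[
\iint\sqrt{p_1p_2}\dd\lambda\dd\lambda\ge\left(\int\sqrt{\rho_1\rho_2}\dd\lambda\right)^2\,.
\]
\end{proposition}

\begin{proof}
The form $Q(a,b)=\iint a(x)k(x,x')b(x')\dd\lambda\dd\lambda$ satisfies the Cauchy--Schwarz inequality for integrable functions. By monotone convergence, it does so for all non-negative measurable functions. We have $Q(u_i,u_i)=1$. With $w=\sqrt{u_1u_2}$,
\[
\int\sqrt{\rho_1\rho_2}\dd\lambda=\int w\sqrt{K(u_1\lambda)K(u_2\lambda)}\dd\lambda\le\sqrt{Q(w,u_1)Q(w,u_2)}\le\sqrt{Q(w,w)}\,,
\]
and $Q(w,w)=\iint\sqrt{p_1p_2}\dd\lambda\dd\lambda$.
\end{proof}

\begin{theorem}\label{th:nonneg}
Let $k\ge0$. A function $n:X\to\R_{>0}$ that satisfies Eq.~\eqref{eq:norm} at every point exists if and only if $K\mu>0$ at every point. It is unique.
\end{theorem}

\begin{proof}
The condition is clearly necessary. Assume that it holds, so that $\Phi(x)\ne0$ in $\mathcal L$ for all $x$. By separability, $X$ is covered by countably many sets
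\[
A_i=\{x\mid\|\Phi(x)-\Phi(a_i)\|<\|\Phi(a_i)\|/3\}\,,\qquad a_i\in X\,.
\]
On $A_i\times A_i$ we have $k\ge c_i:=\frac29\|\Phi(a_i)\|^2$. Discard the sets of measure zero, put $X_j=\bigcup_{i\le j}A_i$, and let $\mu_j$ be the restriction of $\mu$ to $X_j$. Then $\mu(X\setminus X_j)\to0$.

The process is one-sided for $\mu_j$, with $W_0=\sum_{i\le j}\Phi(a_i)/c_i$. Let $(Y_j,R_j)$ be its relaxed normalization and $n_j=h_{Y_j}$, so that $n_j\le M:=B\sqrt{\mu(X)}$. Since $k\ge0$, every $\Phi(x)$ belongs to $\mathcal C$, and Eq.~\eqref{eq:relaxed} gives $n_j\ge K(\mu_j/n_j)\ge0$ on all of $X$. In particular,
\begin{equation}\label{eq:lower}
n_j\ge c_i\mu(A_i)/M\quad\text{on }A_i\,,\qquad i\le j\,.
\end{equation}
Hence $R_j=0$ by Theorem~\ref{th:relaxed}. For $i<j$, it follows that
\[
2\inner{Y_i}{Y_j}=\int\frac{n_j}{n_i}\dd\mu_i+\int\frac{n_i}{n_j}\dd\mu_j\ge2\mu(X_i)\,,
\]
so $\|Y_i-Y_j\|^2\le\mu(X_j\setminus X_i)$. Thus $n_j$ converges uniformly to a function $m$, which also satisfies the bounds~\eqref{eq:lower}. By Fatou's lemma, $n:=K(\mu/m)\le m$ everywhere.

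The measure with density $k(x,x')/(n_j(x)n_j(x'))$ w.r.t.\ $\mu_j\otimes\mu_j$ has both marginals equal to $\mu_j$. For $j\ge i$, it therefore gives mass at least $\mu(X_i)-\mu(X\setminus X_i)$ to $X_i\times X_i$. Let $j\to\infty$, using~\eqref{eq:lower} and dominated convergence, and then let $i\to\infty$. We obtain $\int n/m\dd\mu\ge\mu(X)$, so $n=m$ a.e. Consequently, $n=K(\mu/n)$ everywhere, and $0<K\mu/M\le n\le M$.

For uniqueness, rescale $\mu$ to a probability measure and let $n_1,n_2$ now denote two solutions. Proposition~\ref{prop:affinity} with $\lambda=\mu$ and $u_i=1/n_i$ gives $\iint(\sqrt{p_1}-\sqrt{p_2})^2\le0$. Thus $n_1(x)n_1(x')=n_2(x)n_2(x')$ a.e.\ on each $A_i\times A_i$, which forces $n_1=n_2$ a.e. The equation $n=K(\mu/n)$ then gives equality everywhere.
\end{proof}

\section{Existence up to the critical dimension}\label{sec:existence}
In this section and the next, correlations may be negative. We assume that $X$ is a compact connected Riemannian manifold of dimension $d\ge1$ on which a compact connected Lie group $G$ acts smoothly and transitively by isometries. The main examples are the torus $\T^d=\R^d/\mathbb Z^d$, which is the universe of $d$ periodic variables, the sphere $S^d$, and the rotation group. We write $\mathrm dx$ and $\mathrm dg$ for the invariant probability measures, $B_r(x)$ for closed balls in $X$, and $|g|$ for the distance from $g$ to the identity in a bi-invariant Riemannian metric. The kernel $k$ is continuous and $\mathrm d\mu=\rho\dd x$.

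\begin{definition}
The density $\rho$ is \emph{regular} if $\rho\ge c>0$ and $\sqrt\rho$ belongs to the Sobolev space $H^1(X)$. The process is \emph{stationary} if $k(gx,gx')=k(x,x')$ for all $g\in G$. It is \emph{quantized} if it takes values in a finite set.
\end{definition}

\begin{remark}
Every positive Lipschitz density is regular, and every bipolar process is quantized. For a stationary process, the mean $\bar k=\int k(x,x')\dd x'=\|\int\Phi\dd x\|^2$ does not depend on $x$. If $\bar k>0$, then the process is one-sided, with $W_0=\int\Phi\dd x/\bar k$. If $\bar k=0$, then every $h_W$ has integral zero, and no proper normalization function exists.
\end{remark}

In the next three propositions, $\Phi$ is stationary and one-sided, $\rho$ is regular, and $n,\sigma,\nu$ are as in Eq.~\eqref{eq:condensate}. We put $u=\rho/n$, $Y=\int\Phi\dd\nu$ and $Y_g=\int\Phi(gx)\dd\nu(x)$.

\begin{proposition}\label{prop:translate}
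For all $g\in G$,
\[
\|Y_g-Y\|^2+\int_Xn(gx)\dd\sigma(x)\le C|g|^2\,.
\]
\end{proposition}

\begin{proof}
By stationarity, the function $n(g^{-1}\cdot)$ and the image of $\sigma$ under $g$ solve Eq.~\eqref{eq:condensate} for the density $\rho(g^{-1}\cdot)$. The corresponding relaxed normalization is $(Y_g,\int\Phi(gx)\dd\sigma(x))$. By Theorem~\ref{th:identity}, the left-hand side is at most $\int(\sqrt{\rho(x)}-\sqrt{\rho(g^{-1}x)})^2\dd x$. Write $g=\exp V$ with $|V|=|g|$ and integrate the derivative of $\sqrt\rho$ along the flow $\exp(-sV)$. This bounds the last integral by $C|g|^2\|\nabla\sqrt\rho\|_{L^2}^2$.
\end{proof}

The second term says that $n$ grows at most quadratically around the condensate, on average, however rough the kernel is. This forces the condensate to be very concentrated.

\begin{proposition}\label{prop:small}
If $d\le2$, then $\sigma=0$. If $d\ge3$, then $\sigma$ is carried by a set that, for every $\varepsilon>0$, can be covered by balls with radii $r_j$ satisfying $\sum_jr_j^{d-2}<\varepsilon$.
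\end{proposition}

\begin{proof}
Let $a_r(x)$ be the mean of $n$ over $B_r(x)$. For small $r$, it is at most $C$ times the mean of $n(gx)$ over $|g|\le Cr$. For one point $x$, this holds for every non-negative function in place of $n$, because the submersion $g\mapsto gx$ is a coordinate projection in suitable charts. The same constants then work for all $x$, because balls around the identity are invariant under conjugation. Proposition~\ref{prop:translate} thus gives $\int a_r\dd\sigma\le Cr^2$. By Fatou's lemma,
\[
\liminf_{r\to0}\,a_r(x)/r^2<\infty\quad\text{for $\sigma$-almost all }x\,.
\]
Since $\rho\ge c$, Jensen's inequality gives $\int_{B_r(x)}u\dd x'\ge cr^d/a_r(x)$. Therefore,
\begin{equation}\label{eq:halo}
\limsup_{r\to0}\,r^{2-d}\int_{B_r(x)}u\dd x'>0\quad\text{for $\sigma$-almost all }x\,.
\end{equation}

We now use Besicovitch's differentiation theorem~\cite[Sections~2.8--2.9]{federer}: if $\tau$ and $\sigma$ are mutually singular finite Borel measures on a compact Riemannian manifold, then $\tau(B_r(x))/\sigma(B_r(x))\to0$ for $\sigma$-almost all $x$. It applies to $\tau=u\dd x$, since $\sigma$ is carried by a null set. Together with Eq.~\eqref{eq:halo}, it shows that $\sigma$ is carried by
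\[
Z=\Big\{x\ \Big|\ \limsup_{r\to0}\,r^{2-d}\sigma(B_r(x))=\infty\Big\}\,.
\]
For $d\le2$ this set is empty, as $\sigma$ is finite. For $d\ge3$ and any $M>0$, every point of $Z$ is the centre of a ball with $r^{d-2}\le\sigma(B_r(x))/M$. By Vitali's covering lemma, there is a disjoint family of such balls whose fivefold enlargements cover $Z$. The enlarged radii satisfy $\sum_jr_j^{d-2}\le5^{d-2}\sigma(X)/M$.
\end{proof}

The first term in Proposition~\ref{prop:translate} says that averaging against $\nu$ removes all jumps of the sample functions. A measure on a set of zero length is too concentrated to spread a jump over a set of positive volume. The next proof makes this precise, and it allows for cancellation between different jumps.

\begin{proposition}\label{prop:large}
Let $d\ge3$, let $\Phi$ be quantized, and let $k$ be Lipschitz. Suppose that $\sigma$ is carried by a set $Z$ that, for every $\varepsilon>0$, can be covered by balls with $\sum_jr_j<\varepsilon$. Then $\sigma=0$.
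\end{proposition}

\begin{proof}
Let $V$ range over a basis of the Lie algebra of $G$ and put $g_s=\exp(sV)$. We write $\partial_V$ for the distributional derivative along the flow $x\mapsto g_sx$ on $X$, and also along the flow $g\mapsto g_sg$ on $G$. Both flows preserve volume.

\emph{Step 1: the sample functions jump on hypersurfaces.} Let $\delta>0$ be a lower bound for the distance between distinct values of $\Phi$. Since $k$ is Lipschitz,
\[
\mathbf P[\Phi(g_sx)\ne\Phi(x)]\le\delta^{-2}\|\Phi(g_sx)-\Phi(x)\|^2\le C|s|\,.
\]
Integrate over $x$ and apply Fatou's lemma. Almost surely, the difference quotients of the indicator of each set $\{\Phi=a\}$ are bounded in $L^1(X)$ along a sequence $s\to0$. The vector fields of the flows span every tangent space, so these sets have finite perimeter.

By De Giorgi's structure theorem~\cite[Section~5.7]{evans}, applied in charts, the gradient of the indicator of a set of finite perimeter is carried by countably many compact subsets of $C^1$ hypersurfaces. Thus, almost surely, each $\partial_V\Phi$ is a finite signed measure carried by a set $S=\bigcup_iS_i$, where the $r$-neighbourhood of the compact set $S_i$ has volume at most $C_ir$ for all $r>0$.

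\emph{Step 2: averaging against $\nu$ removes the jumps.} For a finite signed measure $\tau$ on $X$, define the random function $\Psi_\tau(g)=\int\Phi(gx)\dd\tau(x)$ on $G$. By stationarity and Proposition~\ref{prop:translate},
\[
\E\big[(\Psi_\nu(g_sg)-\Psi_\nu(g))^2\big]=\|Y_{g^{-1}g_sg}-Y\|^2\le Cs^2\,.
\]
Integrating over $g$ and applying Fatou's lemma again, we find that $\partial_V\Psi_\nu\in L^2(G)$ almost surely. In the next two steps, we fix a sample for which the conclusions of Steps~1 and~2 hold.

\emph{Step 3: $\partial_V\Psi_\sigma$ is absolutely continuous.} For a smooth function $\psi$ on $G$, let $\psi_x(y)$ be its mean over the coset $\{g\mid gx=y\}$. Taking this mean commutes with the flows, so
\[
-\int_G\Phi(gx)\,\partial_V\psi(g)\dd g=-\int_X\Phi\,\partial_V\psi_x\dd y=\int_X\psi_x\dd(\partial_V\Phi)\,.
\]
Hence the derivative of $g\mapsto\Phi(gx)$ is the measure $m_x$ obtained by spreading $\partial_V\Phi$ uniformly over these cosets. It is carried by $\{g\mid gx\in S\}$, and its total variation is at most that of $\partial_V\Phi$. It follows that $\tau\mapsto\partial_V\Psi_\tau=\int m_x\dd\tau(x)$ is a bounded linear map for the total variation norms.

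If $\tau$ has a smooth density $w$, then $\Psi_\tau(g)=\int\Phi(y)w(g^{-1}y)\dd y$ is smooth. Approximating $u$ in $L^1(X)$ by smooth functions, we see that $\partial_V\Psi_{u\,\mathrm dx}$ is absolutely continuous. By Step~2, so is $\partial_V\Psi_\sigma=\partial_V\Psi_\nu-\partial_V\Psi_{u\,\mathrm dx}$.

\emph{Step 4: $\partial_V\Psi_\sigma$ is singular.} The measure $\int m_x\dd\sigma(x)$ is carried by any Borel set containing $N=\{g\mid gZ\cap S\ne\emptyset\}$. Cover $Z$ by balls $B_{r_j}(z_j)$ with $\sum_jr_j<\varepsilon$. If $gZ$ meets $S_i$, then $\dist(gz_j,S_i)\le r_j$ for some $j$. Under $\mathrm dg$, each point $gz_j$ is uniformly distributed on $X$. These elements $g$ thus lie in a Borel set of measure at most $C_i\varepsilon$. Letting $\varepsilon\to0$ for each $i$, we conclude that $N$ is contained in a Borel null set.

\emph{Step 5: conclusion.} By Steps~3 and~4, $\partial_V\Psi_\sigma=0$ for every $V$ in the basis. As $G$ is connected, $\Psi_\sigma$ is a.e.\ equal to its mean $\sigma(X)\int\Phi\dd x$. This holds almost surely. Multiplying by $Y$, taking expectations and using Fubini's theorem, we obtain
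\[
\int_Xn(gx)\dd\sigma(x)=\sigma(X)\int_Xn\dd x
\]
for almost all $g$, and by continuity for all $g$. At the identity, the left-hand side is zero by Eq.~\eqref{eq:condensate}. Since $\int n\dd x>0$, we have $\sigma(X)=0$.
\end{proof}

\begin{theorem}\label{th:main}
Let $\Phi$ be one-sided and $\rho$ regular. A continuous normalization function exists, and it is unique up to null sets, in each of the following cases:
\begin{itemize}
\item[(i)] $d=1$ and $k$ is Lipschitz;
\item[(ii)] $d\le2$ and $\Phi$ is stationary;
\item[(iii)] $d\le3$, $\Phi$ is stationary and quantized, and $k$ is Lipschitz.
\end{itemize}
Eq.~\eqref{eq:norm} holds at every point of the open set $\{n>0\}$, which has full measure.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:condensate} and Theorem~\ref{th:relaxed}, it suffices to show that $\sigma=0$. In case~(i), $n=K\nu$ is Lipschitz. Since $1/n$ is integrable, $n$ has no zeros, and $\sigma=0$. Case~(ii) is Proposition~\ref{prop:small}. In case~(iii), only $d=3$ remains, and then Proposition~\ref{prop:small} provides the covering that Proposition~\ref{prop:large} requires.
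\end{proof}

\begin{remark}
In case~(i), Eq.~\eqref{eq:norm} holds everywhere, and the proof also applies to a compact interval. It holds everywhere in case~(ii) as well, provided that $k$ is H\"older continuous. To see this, put $a=\log n-\frac12\log\rho\in L^1(X)$ and let primes denote translates by $g$. The last term on the left of Eq.~\eqref{eq:identity} equals
\[
4\int_X\sqrt{\rho\rho'}\,\sinh^2\frac{a'-a}2\dd x\ge c\int_X(a'-a)^2\dd x\,,
\]
and it is at most $C|g|^2$. Hence $a$, and with it $\log n$, belongs to $H^1(X)$. For $d\le2$, the exponential of any $H^1$ function is integrable~\cite{trudinger}, so all negative powers of $n$ are integrable. A H\"older continuous function with this property has no zeros.
\end{remark}

\section{Non-existence above the critical dimension}\label{sec:failure}
In this section, we construct solutions of Eq.~\eqref{eq:condensate} with $\sigma\ne0$. By Proposition~\ref{prop:condensate}, each of them proves that no normalization function exists.

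\subsection{Sharpness of the three bounds}

\begin{example}\label{ex:two}
Represent $\T^2$ by $[-\frac12,\frac12]^2$ and put $\gamma(x)=2\max(|x_1|,|x_2|)$. The image of $\mathrm dx$ under $\gamma$ is $2t\dd t$ on $[0,1]$. Let $\Phi(x)=\xi\sign(\gamma(x)-T)$, with $\xi$ a uniform random sign and $T$ independent and uniform on $[0,\frac{10}9]$. Here and below, $\sign(0)=1$. This bipolar process has the Lipschitz kernel
\[
k(x,x')=1-\tfrac95|\gamma(x)-\gamma(x')|\,.
\]
It is one-sided, since $k(\cdot,x^0)+k(\cdot,x^1)=\frac15$ if $\gamma(x^0)=0$ and $\gamma(x^1)=1$. The measure $\nu=\frac{1+6\gamma}{2\gamma}\dd x+\frac12\delta_0$ has the image $(1+6t)\dd t+\frac12\delta_0$, and integration gives
\[
n=K\nu=\tfrac92-\tfrac95\left(\tfrac52-\tfrac72\gamma+\gamma^2+2\gamma^3\right)=\tfrac9{10}\gamma\,(7-2\gamma-4\gamma^2)\,.
\]
This function vanishes at the origin and is positive elsewhere. Thus Eq.~\eqref{eq:condensate} holds with $\sigma=\frac12\delta_0$ for the positive Lipschitz density $\rho=\frac9{20}(1+6\gamma)(7-2\gamma-4\gamma^2)$.
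\end{example}

\begin{example}\label{ex:three}
On $\T^3$, put $\chi(x)=\frac13\sum_{j=1}^3\cos2\pi x_j$. Let $\Gamma(x)=\cos(2\pi w\cdot x+\theta)$, where $\theta$ is a uniform phase and, independently, $w$ equals $0$ with probability $\frac1{13}$ and each unit vector $e_j$ with probability $\frac4{13}$. This process is stationary, with kernel $(1+12\chi(x-x'))/26$ of positive mean. Take
\[
\rho=\tfrac1{10}+(1-\chi)^2\,.
\]
Watson's integral has the value $A=\int(1-\chi)^{-1}\dd x=1.516\ldots$~\cite{watson}, so $s=(22-13A)/130$ is positive. Let $\nu_0=\frac\rho{1-\chi}\dd x+s\delta_0$. Since $\int\chi\dd x=0$ and $\int\chi^2\dd x=\frac16$,
\[
\nu_0(\T^3)=\frac A{10}+1+s=\frac{76}{65}\,,\qquad\int\chi\dd\nu_0=\frac{A-1}{10}-\frac16+s=-\frac{19}{195}\,.
\]
The measure $\nu_0$ is even and invariant under permutations of the coordinates. Therefore,
\[
K\nu_0=\frac1{26}\left(\frac{76}{65}-12\cdot\frac{19}{195}\,\chi\right)=b^2(1-\chi)\,,\qquad b=\sqrt{38/845}\,.
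\]
Eq.~\eqref{eq:condensate} holds with $\nu=\nu_0/b$, $n=b(1-\chi)$ and $\sigma=(s/b)\delta_0$.
\end{example}

\begin{example}\label{ex:four}
We use one more coordinate to make Example~\ref{ex:three} bipolar. Let $U$ be uniform on $[0,1]$ and independent of $\Gamma$. For $(x,y)\in\T^3\times\T$, put
\[
\Phi(x,y)=\begin{cases}1&\text{, if }(y+U)\bmod1<(1+\Gamma(x))/2\\-1&\text{, otherwise.}\end{cases}
\]
This process is stationary and zero-centered. Its kernel is Lipschitz, because
\[
\mathbf P[\Phi(x,y)\ne\Phi(x',y')]\le\tfrac12\E|\Gamma(x)-\Gamma(x')|+2\dist(y,y')\,.
\]
The mean of $\Phi(x,y)$ over $y$, and also its mean over $U$, is $\Gamma(x)$. Hence
\[
\int_\T k\big((x,y),(x',y')\big)\dd y'=\E[\Gamma(x)\Gamma(x')]\,.
\]
In particular, $\bar k>0$. With $\rho$, $n$ and $\sigma$ from Example~\ref{ex:three}, Eq.~\eqref{eq:condensate} holds on $\T^4$ for the density $\rho(x)$, the function $n(x)$ and the condensate $\sigma\otimes\mathrm dy$. This condensate is carried by a circle.
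\end{example}

\begin{theorem}\label{th:sharp}
Statements (i), (ii) and (iii) of Theorem~\ref{th:main} fail on $\T^d$ for every $d\ge2$, $d\ge3$ and $d\ge4$, respectively. In (i) and (iii), the process can be taken bipolar. In (ii) and (iii), the density can be taken to be a positive trigonometric polynomial.
\end{theorem}

\begin{proof}
Examples~\ref{ex:two}--\ref{ex:four} cover the lowest dimensions. In higher dimensions, let the process and the density ignore the additional coordinates, and multiply $\sigma$ by the Lebesgue measure in those coordinates.
\end{proof}

\subsection{Standard encodings}
Next, we show that condensation also occurs for encodings that are in common use.

\begin{proposition}\label{prop:construct}
Let $\Phi$ be one-sided, let $Z\subset X$ be a compact submanifold of codimension at least three, and let $q\asymp\dist(\cdot,Z)^2$ be smooth. Let $\nu=(v+\varepsilon/q)\dd x+\sigma$, where $v$ is smooth and positive, $\varepsilon>0$, and $\sigma\ge0$ is a non-zero finite measure on $Z$. If $n=K\nu$ is of class $C^2$ and $n\asymp q$, then $\rho=n(v+\varepsilon/q)$ is a regular density without a normalization function.
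\end{proposition}

\begin{proof}
The function $1/q$ is integrable, and Eq.~\eqref{eq:condensate} holds by construction. The density is bounded above and away from zero. Off $Z$, it is of class $C^1$ with $|\nabla\rho|\le C/\dist(\cdot,Z)$, which is square integrable in codimension at least three. Hence $\rho$ and $\sqrt\rho$ belong to $H^1(X)$.
\end{proof}

\begin{theorem}\label{th:smooth}
Let $d\ge3$ and $k(x,x')=\kappa(x-x')$, with $\kappa\in C^2(\T^d)$. Suppose that the Fourier coefficients $\hat\kappa(0),\hat\kappa(e_1),\ldots,\hat\kappa(e_d)$ are positive. Then every regular density has a normalization function if and only if $\kappa\ge0$.
\end{theorem}

\begin{proof}
If $\kappa\ge0$, then Theorem~\ref{th:nonneg} applies. Otherwise, choose a smooth positive approximation $v_0$ of $\delta_0$ such that $\kappa*v_0$ has a negative minimum, attained at a point $z$. Put $q(x)=\sum_j(1-\cos2\pi(x_j-z_j))$. By the assumption on $\hat\kappa$, we have $q=\kappa*q_1$ for a trigonometric polynomial $q_1$. Fix $\delta>0$ such that $v_1=v_0+\delta q_1>0$.

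The measure $\tau=\mathrm dx/q+\delta_z$ is symmetric about $z$, and $\kappa$ is even. Thus $K\tau$ is a $C^2$ function with zero gradient at $z$, so $|K\tau-K\tau(z)|\le Cq$. For small $\varepsilon>0$, the function $h=\kappa*v_0+\delta q+\varepsilon K\tau$ therefore satisfies $h(z)<0$ and $h-h(z)\asymp q$. Finally,
\[
h-h(z)=K\nu\quad\text{for}\quad\nu=\left(v_1+\frac{|h(z)|}{\hat\kappa(0)}\right)\mathrm dx+\varepsilon\tau\,,
\]
and Proposition~\ref{prop:construct} applies with $Z=\{z\}$.
\end{proof}

\begin{example}\label{ex:sinc}
For $0<l\le1$, the periodic version of the sinc kernel of~\cite{frady} is
\[
\kappa_l(t)=\sum_{\xi\in\mathbb Z^d,\ \|\xi\|_\infty\le1/l}\cos(2\pi\xi\cdot t)\,.
\]
It is the kernel of a multiple of $\cos(2\pi\xi\cdot x+\theta)$, with uniform frequency and phase, and it changes sign. By Theorems~\ref{th:main} and~\ref{th:smooth}, it can be normalized for all regular densities if and only if $d\le2$.
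\end{example}

The \emph{random projection encoding} with bias $\beta>0$ is the bipolar process $\Phi(x)=\sign(w\cdot x+\beta w_0)$ on $S^d\subset\R^{d+1}$, where $(w,w_0)$ is a standard Gaussian vector. The angle formula for random hyperplanes~\cite{charikar} gives
\begin{equation}\label{eq:arcsin}
k(x,x')=\frac2\pi\arcsin\frac{x\cdot x'+\beta^2}{1+\beta^2}=1-\frac4\pi\arcsin\frac{|x-x'|}{2\sqrt{1+\beta^2}}\,.
\end{equation}
This kernel is stationary and Lipschitz. Its mean is positive, because $k(x,x')+k(x,-x')>0$. Without a bias, the mean would be zero.

\begin{theorem}\label{th:sphere}
If $d\le3$, then the random projection encoding has a normalization function for every $\beta>0$ and every regular density. If $d\ge5$ and $\beta>0$ is sufficiently small, then there is a regular density for which it has none.
\end{theorem}

\begin{proof}
The first claim is Theorem~\ref{th:main}(iii). For the second, write $x=(y,z,t)\in\R^3\times\R^{d-3}\times\R$, put $t_0=1/\sqrt3$, and define
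\[
q(x)=2t_0^3+t^3-t+\tfrac14t|z|^2=(t-t_0)^2(t+2t_0)+\tfrac14t|z|^2\,.
\]
For $t\le0$, we have $q\ge2t_0^3-\frac14>0$. The second expression thus shows that $q\asymp\dist(\cdot,Z)^2$ on $S^d$, where $Z=\{z=0,\ t=t_0\}$ is a two-dimensional sphere of codimension $d-2\ge3$.

By the Funk--Hecke formula, integration against $k$ multiplies spherical harmonics of degree $j$ by a number $\lambda_j(\beta)$, which is continuous in $\beta\ge0$. We have $\lambda_0(\beta)>0=\lambda_0(0)$. Moreover, $\lambda_1(0)$ and $\lambda_3(0)$ are positive. Indeed, $\arcsin(x\cdot x')$ is a sum of positive multiples of the positive definite kernels $(x\cdot x')^j$ with $j$ odd, and $(x\cdot x')^j$ has a positive eigenvalue in degree $j$. The odd cubic polynomial $q-2t_0^3$ is a sum $q_1+q_3$ of harmonics of degrees one and three. For small $\beta$, the function
\[
v_0=\frac{2t_0^3}{\lambda_0(\beta)}+\frac{q_1}{\lambda_1(\beta)}+\frac{q_3}{\lambda_3(\beta)}
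\]
is therefore positive, and $K(v_0\dd x)=q$. We fix such a $\beta$.

Let $\tau$ be the sum of $\mathrm dx/q$ and the uniform measure on $Z$. Then $\tau(B_r(x))\le Cr^2$ for all $x$ and $r$. By Eq.~\eqref{eq:arcsin}, a dyadic partition of unity in $|x-x'|$ splits $k-1$ into smooth pieces, the $j$-th of which is supported in $|x-x'|\le C2^{-j}$ and has $C^2$ norm at most $C2^j$. Its integral against $\tau$ has $C^2$ norm at most $C2^{-j}$. Summing over $j$, we find $K\tau\in C^2(S^d)$.

The function $K\tau$ is invariant under $O(3)\times O(d-3)$. This group is transitive on $Z$, and the stabilizer of a point of $Z$ fixes only the tangent vectors parallel to $\nabla t$. Hence there are numbers $a_0,a_1$ such that $K\tau-a_0-a_1t$ vanishes on $Z$ together with its gradient. It follows that $|K\tau-a_0-a_1t|\le Cq$. For small $\varepsilon>0$, the function $v=v_0-\varepsilon(a_0/\lambda_0+a_1t/\lambda_1)$ is positive, and
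\[
K(v\dd x+\varepsilon\tau)=q+\varepsilon(K\tau-a_0-a_1t)\asymp q\,.
\]
Proposition~\ref{prop:construct} completes the proof.
\end{proof}

\section{Application: approximation for non-uniform measures}\label{sec:application}
In this section, we apply our stability results to the function $\tilde f$ of Eq.~\eqref{eq:back}. The rate $O(l^2)$ in the length scale $l$ is discussed in~\cite{dsb} for a real interval. We first prove a bound of this order that holds in any dimension, at every length scale, and for densities that may vanish.

\begin{theorem}\label{th:second}
Let $\Phi$ be a process on $\R^d$ with kernel $\kappa(x'-x)$, where $\kappa\ge0$ is continuous, $\kappa(0)>0$, and $\kappa(t)=0$ for $|t|\ge l$. Let $\mu=\rho\dd x$ be a probability measure with support $X$ and finite Fisher information $I=4\int_{\R^d}|\nabla\sqrt\rho|^2\dd x$. Then the normalization function exists, and every $f\in C^2(\R^d)$ with bounded first and second derivatives satisfies
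\[
\int_X|\tilde f-f|\dd\mu\le\frac{l^2}2\left(\sup\|\nabla^2f\|_{\mathrm{op}}+\sqrt{2I}\,\sup|\nabla f|\right)\,.
\]
\end{theorem}

\begin{proof}
Since $K\mu>0$ on $X$, Theorem~\ref{th:nonneg} provides $n$. Put $u=\rho/n$ on $X$ and $u=0$ elsewhere, and let $p(x,t)=u(x)\kappa(t)u(x+t)$. Then $\int p(x,t)\dd t=\rho(x)$ a.e., and $p(x,-t)=p(x-t,t)$.

Apply Proposition~\ref{prop:affinity} on $\R^d$ to $u$ and $u(\cdot+z)$. With $a=\int\sqrt{\rho(x)\rho(x+z)}\dd x$, it gives
\[
\big\|\sqrt{p(\cdot+z,\cdot)}-\sqrt p\big\|_{L^2}^2\le2-2a^2\le4(1-a)=2\big\|\sqrt{\rho(\cdot+z)}-\sqrt\rho\big\|_{L^2}^2\,.
\]
Letting $z\to0$ along each coordinate axis, we see that $\sqrt p$ has a weak gradient in $x$ with $\|\nabla_x\sqrt p\|_{L^2}^2\le I/2$. By the Cauchy--Schwarz inequality, $\iint|\nabla_xp|\dd x\dd t\le\sqrt{2I}$.

By Taylor's formula, $\rho(x)(\tilde f(x)-f(x))=\int(f(x+t)-f(x))p(x,t)\dd t$ differs from $\nabla f(x)\cdot b(x)$ by at most $\frac12l^2\rho(x)\sup\|\nabla^2f\|_{\mathrm{op}}$, where
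\[
b(x)=\int t\,p(x,t)\dd t=\frac12\int t\,\big(p(x,t)-p(x-t,t)\big)\dd t\,.
\]
Finally, $\int|b|\dd x\le\frac12\iint|t|^2|\nabla_xp|\dd x\dd t\le\frac12l^2\sqrt{2I}$.
\end{proof}

Kernels that change sign are of interest because they allow for higher orders. Theorem~\ref{th:smooth} shows that a fixed kernel of this kind can fail for some density. For a fixed smooth density, failure can be avoided by taking $l$ small.

\begin{theorem}\label{th:higher}
For $0<l\le1$, let $\kappa_l(x-x')$ be a continuous kernel on $\T^d$ with $0\le\hat\kappa_l\le1$, $\hat\kappa_l(\xi)=1$ for $|\xi|\le1/l$, and $\kappa_l(0)\le Cl^{-d}$, as in Example~\ref{ex:sinc}. Let $\alpha>d/2$ and $\rho,f\in H^\alpha(\T^d)$, with $\min\rho>0$. For all sufficiently small $l$, Eq.~\eqref{eq:norm} has a positive solution that is valid at every point, and $\|\tilde f-f\|_{L^2}=O(l^\alpha)$.
\end{theorem}

\begin{proof}
For $\psi\in H^\alpha$, the Fourier series shows that $\kappa_l*\psi-\psi$ is $O(l^\alpha)$ in $L^2$ and tends to zero uniformly. As $\alpha>d/2$, the functions $s=\sqrt\rho$ and $sf$ belong to $H^\alpha$. We apply Corollary~\ref{cor:certificate} with $v=1/s$. Here $m=\kappa_l*s\to s$ uniformly, and for small $l$,
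\[
\eta^2=\int s(\sqrt s-\sqrt m)^2\dd x\le\int(s-m)^2\dd x=O(l^{2\alpha})\,.
\]
Since $B\eta=O(l^{\alpha-d/2})\to0$, the normalization function exists and $n\to s$ uniformly.

The bound $\hat\kappa_l\le1$ means that $\|\int\psi\Phi\dd x\|\le\|\psi\|_{L^2}$. By duality, $\|h_W\|_{L^2}\le\|W\|$. Thus $\|n-m\|_{L^2}\le\eta$, and both $n-s$ and $\rho/n-s=s(s-n)/n$ are $O(l^\alpha)$ in $L^2$. The claim follows from
\[
n(\tilde f-f)=\kappa_l*\big((\rho/n-s)f\big)+\big(\kappa_l*(sf)-sf\big)+(s-n)f\,.\qedhere
\]
\end{proof}

\section{Connections with other scaling problems}\label{sec:connections}
In this section, we first place our results within the theory of doubly stochastic scaling. We then turn to maximum entropy estimation, which contains the closest precedent for condensation.

\subsection{Matrix and kernel scaling}
Eq.~\eqref{eq:norm} is the symmetric form of Sinkhorn's scaling problem~\cite{sinkhorn}; see~\cite{idel} for a survey. On a finite universe, Theorem~\ref{th:relaxed} reduces to known results on scaling positive semidefinite matrices with entries of either sign~\cite{marshall,khachiyan}. For non-negative kernels, existence has been proved under various continuity, compactness or integrability conditions~\cite{nowosad,karlin,knopp,bln}. Theorem~\ref{th:nonneg} belongs to this line of work, and it uses positive definiteness to dispense with such conditions. The convexity that positive definiteness gives to the symmetric problem is also exploited in~\cite{feydy}.

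For positive matrices, a first-order stability estimate with a universal constant appears in~\cite[Proposition~4.6]{kessler}. Theorem~\ref{th:identity} is an exact counterpart that allows for finite perturbations, negative correlations and defects. The behaviour of normalized Gaussian and other smooth kernels at small bandwidth is studied in~\cite{coifman,wormell,agarwal}. Those works identify the limiting differential operator under regularity assumptions on the density. Theorem~\ref{th:second} gives only a bound, but it needs no more than finite Fisher information and applies to the non-differentiable kernels of bipolar encodings.

\subsection{Maximum entropy spectral estimation}
It is known that a maximum entropy spectrum with finitely many prescribed Fourier coefficients can have a singular part in dimension three, but not in dimensions one and two~\cite{lang,borwein,ringh}. If the kernel is a trigonometric polynomial, then the functional~\eqref{eq:J} is an instance of the dual functional of Ringh, Karlsson and Lindquist. In that case, Proposition~\ref{prop:condensate} corresponds to~\cite[Theorem~3.1]{ringh}, and Corollary~\ref{cor:certificate} has an analogue in~\cite[Proposition~5.1]{ringh}. Example~\ref{ex:three} adapts the three-dimensional example of Borwein and Lewis~\cite{borwein} to Eq.~\eqref{eq:norm}.

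The existence argument in that literature uses that a smooth non-negative function vanishes at least quadratically. It does not apply to rough kernels, and the kernel of a non-constant stationary bipolar process is never differentiable on the diagonal. Proposition~\ref{prop:translate} replaces smoothness by symmetry, in a way reminiscent of the Mermin--Wagner argument~\cite{mermin}. The gain of one dimension in Theorem~\ref{th:main}(iii) has, to our knowledge, no counterpart in that literature. Two related ideas are known. The equivalence between a Lipschitz covariogram and finite perimeter, which underlies Step~1 of Proposition~\ref{prop:large}, is due to Galerne~\cite{galerne}. That a repulsive singularity bounds the dimension of energy-minimizing measures from below was shown in~\cite{balague}, under pointwise conditions on the Laplacian of the kernel. Proposition~\ref{prop:large} needs no such conditions, because it works with the sample functions.

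\section{Conclusion}
We studied when the normalization function of the hyperdimensional transform exists. Without negative correlations, the obvious necessary condition is sufficient on every finite measure space. With negative correlations, the only further obstruction on a compact universe is a condensate. For regular densities, it first appears in dimension two for Lipschitz kernels, in dimension three for stationary processes, and in dimension four for stationary quantized processes with a Lipschitz kernel. The underlying stability results also give an existence certificate and error bounds for the inverse transform.

Three questions remain open. We do not know whether the Lipschitz condition in Theorem~\ref{th:main}(iii) can be dropped, or whether $n$ can have zeros in that case. For the random projection encoding in particular, Theorem~\ref{th:sphere} leaves dimension four undecided.

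\end{document}
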